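\documentclass[aps,prx,reprint,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\calM}{\mathcal{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Near-optimal quantum metrology with three global measurement settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Single-qubit measurements can approach the multi-parameter quantum Cram\'er-Rao bound at typical pure states. Existing guarantees address qubits individually and use a number of measurement settings that grows with the system size. We show that three settings suffice: measure all qubits in $X$, all in $Y$, or all in $Z$. Outside a doubly exponentially small fraction of $n$-qubit states, this protocol attains the bound within a factor $18+12\sqrt2+o(1)$ for every choice of parameters, and this constant is exact. Three is the minimum, since any two fixed bases, even entangled ones, have an exponentially large overhead at typical states. The proof relates the Fisher information of any fixed number of mutually unbiased bases to the random walk on a regular tree, and determines its limiting spectrum including the edges. For local pure-state tomography, the three settings need asymptotically just twice as many copies as the best single-copy measurement. A constant overhead persists under white noise and for random circuits of polynomial size.
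\end{abstract}
\maketitle

\emph{Introduction.---}
The quantum Cram\'er-Rao bound (CRB) limits how precisely the parameters of a quantum state can be estimated~\cite{helstrom}. For pure states it can be approached within a constant factor however many parameters there are, but the standard measurements that do so are highly entangled. This makes it important to know how simple a near-optimal readout can be.

Mao, Chen, Huang, Preskill and Zhou~\cite{mao} showed that few-qubit measurements are enough. Their protocols derive from state certification~\cite{hps,clsw,du,cls}. They measure $n-r$ qubits individually and apply a random Clifford measurement to the other $r$. For Haar-random states this gives a constant overhead in two ways. One uses all $3^n$ Pauli settings. The other reads most qubits in the all-$X$ or all-$Z$ basis and takes $r=\Theta(\log n)$. The test of Ref.~\cite{cls} allows $r=1$ with $O(n)$ settings, provided the special qubit is chosen at random.

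In each case, the analysis keeps the information from the $r$ special qubits and discards the Fisher information of the other $n-r$ outcomes. At $r=0$ only the discarded term is left. This is also the simplest experiment, since a basis shared by all qubits is selected by one global pulse. We therefore ask:
\begin{center}
\emph{How many global settings does it take to approach the quantum CRB when no qubit is singled out?}
\end{center}

For typical states the answer is three. We compute the exact asymptotic overhead of the all-$X$, all-$Y$, all-$Z$ protocol, and of any fixed number of mutually unbiased bases (MUBs). We then prove that no two state-independent bases have a subexponential overhead. Finally, we show that the information does not hide in rare outcomes, which extends the guarantee to noisy states and to efficiently preparable ones.

The closest results on the number of settings are those of Xiao, Yang and Zhu~\cite{xyz} and Li and Liu~\cite{liliu}. They show that five Haar-random bases have a constant overhead at \emph{every} pure state, with a bound of about $2\times10^9$ in Ref.~\cite{xyz}. Such bases require exponentially many gates. Non-adaptive single-qubit measurements cannot work at every state~\cite{ducomplexity}, so we consider typical states, as in Theorem~3 of Ref.~\cite{mao}. Tomography from four product settings was explored numerically in Ref.~\cite{verdeil}, and Ref.~\cite{cho} gives few-setting tomography with shallow entangling circuits.

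\emph{Quantum metrology.---}
Let $\ket{\psi(\theta)}$ be a smooth family of pure states in dimension $d=2^n$. A measurement $\calM$ with outcome probabilities $p_x(\theta)$ has the classical Fisher information (CFI) matrix $I_{ij}=\sum_{x:p_x>0}\partial_ip_x\,\partial_jp_x/p_x$. The best locally unbiased estimator from $N$ copies has mean squared error matrix $I^{-1}/N$. The quantum Fisher information (QFI) matrix $J$ satisfies $I\preceq J$.

Define the \emph{overhead} $\kappa(\calM,\psi)$ as the least $\kappa$ such that
\begin{equation}
I\succeq J/\kappa
\end{equation}
at $\ket\psi$, for every family passing through $\ket\psi$. For invertible $J$ this says $I^{-1}\preceq\kappa J^{-1}$. The family may depend on both $\ket\psi$ and $\calM$, and may have as many as $2d-2$ independent parameters. Every single-copy measurement has $\kappa\ge2$~\cite{gm}.

\emph{Relation to random walks on a tree.---}
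A basis measurement sees changes in the moduli of the amplitudes and misses changes in their phases. If $\omega_x$ is the phase of $\langle x|\psi\rangle$ in the basis $\Omega_a$, the reflection separating these two kinds of change is
\begin{equation}\label{eq:K}
K_a\ket\delta=\sum_{x\in\Omega_a}\omega_x^2\,\overline{\langle x|\delta\rangle}\,\ket x .
\end{equation}
Related descriptions are used in metrology~\cite{mm,liliu} and in phase retrieval~\cite{cfl}. Suppose $L$ bases are chosen with equal probability, and let $S$ be the restriction of $\frac1L\sum_aK_a$ to the vectors orthogonal to $\ket\psi$. The CFI in units of the QFI is then $(\id+S)/2$, and
\begin{equation}\label{eq:kappa}
\kappa(\calM,\psi)=\frac{2}{1-\norm S}.
\end{equation}

Since $K_a^2=\id$, products of the $K_a$ are indexed by walks on the $L$-regular tree. The simple random walk on that tree has spectral radius $\varrho=2\sqrt{L-1}/L$~\cite{kesten}. Our main technical result says that the moments of $S$ match those of this walk up to very high order.

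\begin{lemma}[Informal]
For any $L$ MUBs and a Haar-random state, $\E\Tr S^{2k}$ equals $d-1$ times the $2k$-step return probability on the tree, up to an error $\mathrm{poly}(k)\varrho^{2k}$. This holds for $k$ up to a fixed power of $d$.
\end{lemma}

Moments of fixed order are known to be universal in related Hadamard models~\cite{af,db}. They cannot exclude a single poorly measured direction, so they do not bound $\kappa$. At high order there are two difficulties. The bases are deterministic, with all the phases coming from one vector. Also, $\ket\psi$ is fixed by every $K_a$, and its contribution must be removed to exponential accuracy. We use the trace method with centering, following the strategy for random regular graphs~\cite{friedman,bordenave}. Unbiasedness makes the centering cancel the leading correlations between the bases exactly (Appendix~\ref{app:cycle}).

\emph{Protocols.---}
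The first protocol uses no entangling gates, feed-forward or individual rotations.

\begin{theorem}[Three global settings; informal]\label{thm:1}
Choose $X$, $Y$ or $Z$ uniformly and measure every qubit in that basis. With probability $1-\exp(-2^{\Omega(n)})$ over a Haar-random state, every family through that state satisfies
\begin{equation}
I^{-1}\preceq\big(18+12\sqrt2+2^{-\Omega(n)}\big)J^{-1}.
\end{equation}
The overhead converges in probability to $18+12\sqrt2\approx34.97$.
\end{theorem}

Small joint measurements lower the constant. There are $2^b+1$ MUBs on $b$ qubits~\cite{wf}, and their tensor powers are again unbiased.

\begin{theorem}[Unbiased bases; informal]\label{thm:2}
For any fixed $L\ge3$ and any $L$ MUBs, the overhead at a Haar-random state converges to
\begin{equation}
\kappa_L=\frac{2L}{L-2\sqrt{L-1}}.
\end{equation}
The spectrum of $S$ converges to the Kesten--McKay law.
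\end{theorem}
\noindent
Five settings on disjoint pairs of qubits give $\kappa_5=10$. Seventeen settings on blocks of four give $\kappa_{17}=34/9$. Blocks of constant size thus come arbitrarily close to the optimum of $2$. Both theorems follow from Theorem~\ref{thm:mub} in Appendix~\ref{app:mub}.

For $L=2$ the tree is a line and $\varrho=1$. This failure extends to all pairs of bases, unbiased or not.

\begin{theorem}[Two settings fail; informal]
Fix any two orthonormal bases and any probabilities of using them. A Haar-random state has overhead $2^{\Omega(n)}$ with probability $1-2^{-\Omega(n)}$.
\end{theorem}
\noindent
See Theorem~\ref{thm:two} in Appendix~\ref{app:two}. Two bases were known to fail at \emph{some} state~\cite{xyz}, and to suffice when tailored to a known state~\cite{liliu}.

Fisher information carried by very unlikely outcomes would be lost under slight noise. This does not happen here.

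\begin{theorem}[Robustness; informal]
The three-setting protocol keeps a constant overhead when outcomes of probability below $\tau/d$ are discarded, for a constant $\tau>0$. It also keeps a constant overhead under global depolarizing noise of fixed strength below one, and for typical outputs of random circuits of sufficiently large polynomial size.
\end{theorem}
\noindent
See Theorem~\ref{thm:robust} and Corollary~\ref{cor:robust} in Appendix~\ref{app:robust}.

\emph{Tomography example.---}
Suppose all $2d-2$ parameters are estimated, starting from a close prior estimate. To leading order in $1/N$, the optimal mean infidelity is $\Tr(JI^{-1})/4N$. No single-copy measurement does better than $(d-1)/N$~\cite{gm}. For $L$ MUBs and a typical state, Theorem~\ref{thm:2} gives
\begin{equation}
\frac{\Tr(JI^{-1})}{4N}=\Big(\frac{L-1}{L-2}+o(1)\Big)\frac{d-1}{N}.
\end{equation}
The prefactor is the expected number of visits of the tree walk to its starting point. Three global Pauli settings therefore cost a factor of $2$, and five settings on pairs cost a factor of $4/3$.

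\emph{Summary and outlook.---}
Three fixed bases are necessary and sufficient for near-optimal metrology at typical pure states, and the global Pauli bases are such a triple.

The results concern local estimation and are asymptotic, with small unoptimized exponents. We do not prove global reconstruction, and computing the estimator requires amplitudes and their derivatives in the three bases. Some states must be excluded: at $\ket{0\cdots0}$ all three settings miss the direction $i\ket{110\cdots0}$. It would be useful to know which physical ground states are covered, and whether any fixed triple of bases has a typical overhead below $18+12\sqrt2$.

\onecolumngrid
\newpage
\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\theHtheorem}{S.\arabic{theorem}}

\section{Preliminaries}\label{app:prelim}

The number of bases $L$ is fixed, $q=L-1$, and $d$ is sufficiently large. The dimension need not be a power of two. Constants $c,C>0$ depend only on $L$ and may change from line to line.

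An outcome is an element $x$ of the disjoint union $\Omega=\Omega_1\sqcup\dots\sqcup\Omega_L$ of the bases. Write $\delta_x=\langle x|\delta\rangle$ and $G_{xy}=\langle x|y\rangle$. Except in Appendix~\ref{app:two}, the bases are mutually unbiased: $|G_{xy}|=d^{-1/2}$ whenever $x,y$ lie in different bases.

We realize a Haar-random state as $\psi=g/\norm g$, where $g$ is a standard complex Gaussian vector. Then $\E g_x\bar g_y=G_{xy}$, and almost surely no amplitude vanishes. With $s(z)=z/\bar z$, we have $\omega_x^2=s(g_x)$. Inside an expectation, $z$ and $z_v$ denote independent standard complex Gaussians.

\subsection{Fisher information and reflections}

Regard $\mathbb C^d$ as a real space with inner product $(\delta,\delta')=\re\langle\delta|\delta'\rangle$. Define $T_a:\mathbb C^d\to\mathbb R^{\Omega_a}$ by $(T_a\delta)_x=\re(\bar\omega_x\delta_x)$. From Eq.~\eqref{eq:K},
\begin{equation}
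T_aT_a^*=\id,\qquad P_a:=T_a^*T_a=\tfrac12(\id+K_a),\qquad T_aK_a=T_a .
\end{equation}
Each $K_a$ is an antiunitary involution fixing $\psi$, so it preserves the complex orthogonal complement $\psi^\perp$. The operator $S$ is symmetric on this real space of dimension $2d-2$. It anticommutes with multiplication by $i$, so its spectrum is symmetric about zero. Its even powers are complex linear, and $\Tr S^{2k}$ means the complex trace.

For a real parameter direction $t$, let $\delta$ be the projection of $\sum_it_i\partial_i\psi$ onto $\psi^\perp$. The derivative of $|\psi_x|^2$ along $t$ is $2\re(\bar\psi_x\delta_x)$. Hence
\begin{equation}\label{eq:forms}
t^{\mathsf T}Jt=4\norm\delta^2,\qquad
t^{\mathsf T}It=\frac4L\sum_a\norm{T_a\delta}^2=2\big(\delta,(\id+S)\delta\big).
\end{equation}
Every $\delta\in\psi^\perp$ arises from some family, which proves Eq.~\eqref{eq:kappa}.

\subsection{The walk on the regular tree}

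Consider the group generated by the letters $1,\dots,L$, with the relations $a^2=e$ only. A word is \emph{reduced} if consecutive letters differ. It is \emph{cyclically reduced} if its first and last letters also differ. For $w=a_1\cdots a_\ell$, put $K_w=K_{a_1}\cdots K_{a_\ell}$.

Let $\mathsf p_k(\gamma)$ be the probability that $k$ uniformly random letters multiply to $\gamma$. By Kesten's theorem~\cite{kesten}, the transition operator has norm $\varrho=2\sqrt q/L$, and $\mathsf p_k(e)=\int\lambda^k\,d\mu_L$ for the Kesten--McKay law
\begin{equation}
d\mu_L=\frac{L\sqrt{\varrho^2-\lambda^2}}{2\pi(1-\lambda^2)}\,d\lambda,\qquad|\lambda|\le\varrho .
\end{equation}
The walk ever returns with probability $1/q$, so $\sum_k\mathsf p_k(e)=q/(q-1)$ for $L\ge3$.

The value $\mathsf p_k(\gamma)$ depends only on the reduced length $|\gamma|$, and at least $q^{|\gamma|}$ elements have that length. Since $\sum_\gamma\mathsf p_k(\gamma)^2\le\varrho^{2k}$,
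\begin{equation}\label{eq:heat}
\mathsf p_k(\gamma)\le\varrho^kq^{-|\gamma|/2}.
\end{equation}

\subsection{Expanding the correlations between bases}

The complex Hermite polynomials are defined by $\sum_{j,k}H_{j,k}(z)\alpha^j\beta^k/(j!\,k!)=e^{\alpha z+\beta\bar z-\alpha\beta}$. They are orthogonal, with $\E|H_{j,k}(z)|^2=j!\,k!$. They satisfy $H_{j,k}(e^{i\vartheta}z)=e^{i(j-k)\vartheta}H_{j,k}(z)$, $H_{j,0}=z^j$ and $H_{0,k}=\bar z^k$.

We need a complex form of the Kibble--Slepian formula~\cite{slepian}. An expansion of this kind is used for phase retrieval in Ref.~\cite{db}.

\begin{lemma}[Gaussian expansion]\label{lem:expand}
Let $V\subset\Omega$ with $|V|^2<\sqrt d$, and let $F$ be measurable with polynomial growth. Then
\begin{equation}
\E F\big((g_v)_{v\in V}\big)=\sum_M\prod_{u,v}\frac{G_{uv}^{M_{uv}}}{M_{uv}!}\;
\E\Big[F\big((z_v)_{v\in V}\big)\prod_v\overline{H_{m_v^+,m_v^-}(z_v)}\Big],
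\end{equation}
and the series converges absolutely. Here $M$ ranges over nonnegative integer matrices supported on pairs from different bases, $m_v^+=\sum_uM_{vu}$, and $m_v^-=\sum_uM_{uv}$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the series multiplying $F$. The $L^2$ norms of its terms with $\sum M_{uv}=j$ add up to at most
\[
d^{-j/2}\sum_M\frac{j!}{\prod M_{uv}!}\le\big(|V|^2/\sqrt d\big)^j .
\]
So $\Lambda$ converges absolutely in $L^2$. For $F=\exp\sum_v(\alpha_vz_v+\beta_v\bar z_v)$, both sides equal $\exp\sum_{u,v}\alpha_uG_{uv}\beta_v$. By uniqueness of Fourier transforms, $\Lambda$ is the density of the law of $(g_v)$ with respect to that of $(z_v)$.
\end{proof}

\section{The cycle estimate}\label{app:cycle}

The following lemma contains the main work. Part (a) gives the sharp constants. Part (b) is cruder and is used only for robustness. Positions $t$ are taken modulo $\ell$.

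\begin{lemma}[Cycle estimate]\label{lem:cycle}
There are $c,C>0$ such that the following hold for $2\le\ell\le d^c$.
\begin{itemize}
\item[(a)] If $\ell$ is even and $w$ ranges over the cyclically reduced words of length $\ell$, then
\begin{equation}
\sum_w\big|\E\Tr_{\psi^\perp}K_w\big|\le\ell^Cq^{\ell/2}.
\end{equation}
\item[(b)] Fix a cyclically reduced word $a_1\cdots a_\ell$, and let each $G^{(t)}$ be $G$ or $\bar G$. Let $f_t$ be measurable even functions with $|f_t|\le1$, $\E f_t(z)=0$ and $\E|f_t(z)|^2\le\nu_t^2$, where $\nu_t\ge1/\ell$. Then
\begin{equation}
\Big|\sum_{x_t\in\Omega_{a_t}}\E\prod_tf_t(g_{x_t})\,G^{(t)}_{x_tx_{t+1}}\Big|\le C^\ell\prod_t\nu_t .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We treat both parts together.

\textbf{Centering}.---
For (a), let $Q=\id-gg^\dagger/d$. It commutes with every $K_a$ and is the identity on $\psi^\perp$. Therefore
\begin{equation}
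\Tr(K_{a_1}Q\cdots K_{a_\ell}Q)=\Tr_{\psi^\perp}K_w+(1-\norm g^2/d)^\ell .
\end{equation}
By Bernstein's inequality the last term has expectation at most $(C\ell/d)^{\ell/2}$. Its total over at most $L^\ell$ words is at most $1$, so it suffices to bound the left side.

Set $f_t=s$ for odd $t$ and $f_t=\bar s$ for even $t$. Since $K_aQK_bQ=\sum_{x\in\Omega_a,\,y\in\Omega_b}s(g_x)\bar s(g_y)\bra yQ\ket x\,\ket x\bra yQ$, we have
\begin{equation}\label{eq:trace}
\Tr(K_{a_1}Q\cdots K_{a_\ell}Q)=\sum_{x_t\in\Omega_{a_t}}\prod_tf_t(g_{x_t})
\prod_{\rm steps}\Big(G_{x_{\rm e}x_{\rm o}}-\frac{g_{x_{\rm e}}\bar g_{x_{\rm o}}}d\Big).
\end{equation}
Here a step is one of the $\ell$ pairs $(t,t+1)$, and ${\rm o}$ and ${\rm e}$ are its odd and even positions.

\textbf{Diagrams}.---
Expand the sum by making three choices.
\begin{enumerate}
\item Choose the partition of the positions according to equality of the outcomes $x_t$. Its blocks are the \emph{vertices}, forming a set $V$. The vertex containing $t$ is $v(t)$. All positions in a vertex have the same letter.
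\item Choose the set $R$ of steps at which the second term in Eq.~\eqref{eq:trace} is taken. In (b), $R$ is empty.
\item Choose the matrix $M$ in Lemma~\ref{lem:expand}, applied to the distinct outcomes.
\end{enumerate}
These data form a \emph{diagram}. Its multigraph on $V$ has the $\ell$ \emph{walk edges} $v(t)v(t+1)$. It also has \emph{extra edges}: one parallel to each step in $R$, and $M_{uv}+M_{vu}$ between $u$ and $v$. Every edge joins vertices with different letters.

The contribution of a diagram is $\Sigma\prod_vW_v$. The factor $\Sigma$ is a sum over injective labellings of the vertices by outcomes in the prescribed bases. In its summand, each step in $R$ together with its extra edge gives $-1/d$, and every other edge gives an entry of $G$ or $\bar G$. The vertex weights are
\begin{equation}
W_v=\frac{\E\big[\prod_{t\in v}f_t(z)\;\bar z^{\alpha_v}z^{\beta_v}\,\overline{H_{m_v^+,m_v^-}(z)}\big]}{\sqrt{\prod_uM_{uv}!\,M_{vu}!}},
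\end{equation}
where $\alpha_v$ and $\beta_v$ count the steps in $R$ whose odd or even position, respectively, lies in $v$. The number of extra edges at $v$ is $e_v=\alpha_v+\beta_v+m_v^++m_v^-$, and $\deg v=2|v|+e_v$.

\textbf{Vertex weights}.---
We keep only diagrams with all $W_v\ne0$. The $f_t$ are even, so $e_v$ is even. They have mean zero, so a singleton has $e_v\ge2$. Thus every degree is even and at least $4$.

Call $v$ \emph{regular} if $\deg v=4$. A regular vertex is either a singleton with two extra edges or a pair of positions with none. Put
\[
\xi=\sum_v(\deg v-4).
\]
The irregular vertices have total degree at most $3\xi$.

By Cauchy--Schwarz, the numerator of $W_v$ has modulus at most $\sqrt{(\alpha_v+\beta_v)!\,m_v^+!\,m_v^-!}$. We have $\alpha_v+\beta_v\le\ell$. The multinomial theorem gives $m_v^+!\le\ell^{m_v^+}\prod_uM_{vu}!$, and likewise for $m_v^-$. Hence $|W_v|\le\ell^{e_v/2}$. In (b) this is at most $\ell^{\deg v/2}\prod_{t\in v}\nu_t$.

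Regular vertices satisfy better bounds. In (b), a singleton $\{t\}$ has $|W_v|\le\sqrt2\nu_t$, and a pair $\{t,t'\}$ has $|W_v|\le\nu_t\nu_{t'}$. In (a), rotation invariance leaves three possibilities:
\begin{itemize}
\item a pair of positions of opposite parity, with numerator $\E|s|^2=1$;
\item an odd singleton with $\alpha_v+m_v^+=2$, with numerator $\E[s(z)\bar z^2]=1$;
\item an even singleton with $\beta_v+m_v^-=2$, with numerator $\E[\bar s(z)z^2]=1$.
\end{itemize}
Consequently
\begin{equation}\label{eq:weights}
\prod_v|W_v|\le\ell^{2\xi}\quad\text{in (a)},\qquad
\prod_v|W_v|\le\ell^{2\xi}\,2^{\ell/2}\prod_t\nu_t\quad\text{in (b)}.
\end{equation}

\textbf{Summing the labels}.---
There are $2|V|+\xi/2$ edges, so each summand of $\Sigma$ has modulus $d^{-|V|-\xi/4}$. Taking absolute values gives $|\Sigma|\le d^{-\xi/4}$.

Call an edge \emph{simple} if its ends are regular and no other edge joins them. Let $\sigma$ be the number of simple edges. We claim that
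\begin{equation}\label{eq:labels}
|\Sigma|\le d^{-\xi/4-\sigma/100}.
\end{equation}
Split the letters into two groups so that at least $\sigma/2$ simple edges cross between the groups; a random split achieves this on average. Select crossing simple edges $u_1v_1,\dots,u_kv_k$ greedily. After each selection, delete all simple edges that meet its ends or their neighbors. At most $1+6\cdot4=25$ are deleted each time, so $k\ge\sigma/50$. The $2k$ selected vertices span only the $k$ selected edges. Name them so that all $u_i$ are in the first group.

Fix the labels of all other vertices. The remaining sum has the form
\[
\sum_{\mathbf x,\mathbf y}A(\mathbf x)\,U_{\mathbf x\mathbf y}\,B(\mathbf y),
\]
where $\mathbf x$ labels the $u_i$, $\mathbf y$ labels the $v_i$, and $U$ is a tensor product of $k$ unitary $d\times d$ matrices. Injectivity can be absorbed into $A$ and $B$, because the two groups use different bases. The sum is at most $\norm A_2\norm B_2\le d^k\norm A_\infty\norm B_\infty$. The absolute-value bound used $d^{3k/2}$ in place of $d^k$. We gain $d^{-k/2}$, proving Eq.~\eqref{eq:labels}.

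\textbf{Cancellation}.---
In (a) with $\ell\ge4$, call a step \emph{removable} if its ends are regular singletons joined by exactly one extra edge. By the list above, this can happen in two ways. Either the step is in $R$, and the two parallel edges give $-1/d$. Or $M_{v({\rm o})v({\rm e})}=1$, and they give
\[
G_{x_{\rm e}x_{\rm o}}G_{x_{\rm o}x_{\rm e}}=1/d .
\]
Exchange these alternatives at the first removable step. This preserves the multigraph, the set of removable steps and all $W_v$, and it changes the sign of $\Sigma$. The diagrams with a removable step therefore cancel in pairs, and we discard them.

\textbf{Good vertices}.---
A vertex is \emph{good} if it is regular, has only regular neighbors, and meets no simple edge. Other vertices are \emph{bad}. For $\ell=2$ we declare both vertices bad. With $h=1+\xi+\sigma$, the bad vertices have total degree at most $15h$.

A good vertex is joined to each neighbor by at least two edges, so it has at most two neighbors. Merge all parallel edges. The resulting connected graph has cycle rank
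\begin{equation}\label{eq:rank}
1+\tfrac12\sum_v(\#\text{neighbors of }v-2)\le9h .
\end{equation}

Two more facts hold in (a). First, the walk never backtracks at a good vertex $v(t)$. Otherwise the regular vertex $v(t-1)=v(t+1)$ would contain two positions of equal parity.

Second, a good vertex is never a singleton. If it were, its two walk edges would lead to different neighbors, and each would be doubled by exactly one extra edge. Those neighbors are regular and meet an extra edge, so they would be singletons too. This gives a removable step.

In (a), therefore, every good vertex is a pair without extra edges. It follows that $|V|\le\ell/2+4h$ and that there are at most $15h$ extra edges.

\textbf{Counting}.---
Fix $\xi$ and $\sigma$. We encode the partition by following the walk from position $1$. Call a step \emph{closing} if it joins two vertices not yet joined by the walk and arrives at a vertex already visited. By Eq.~\eqref{eq:rank}, there are at most $9h$ closing steps.

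Record the time and destination of the first step, of every closing step, and of every step leaving a bad vertex. A destination is either an earlier position or the symbol ``new''. There are at most $\ell^{Ch}$ such records. In (b), also record which other steps backtrack, at a cost of $2^\ell$.

Every remaining step leaves a good vertex $v(t)$, does not backtrack, and is not closing. If the walk has already joined $v(t)$ to a vertex other than $v(t-1)$, it must go there, since $v(t)$ has at most two neighbors. Otherwise it must go to a new vertex. So the records determine the partition, without reference to the word.

In (a), the extra edges can be chosen in at most $\ell^{Ch}$ ways. Each partition is compatible with at most $Lq^{|V|-1}$ words, because every new vertex has a different letter from its predecessor. Over all words there are thus at most $q^{\ell/2}\ell^{Ch}$ diagrams.

In (b), at most $Ch$ extra edges meet a bad vertex or fail to be parallel to a walk edge, again by Eq.~\eqref{eq:rank}. They can be chosen in at most $\ell^{Ch}$ ways. The other extra edges join consecutive good vertices, for which $M_{uv}+M_{vu}\le2$. They can be chosen in at most $6^\ell$ ways. So there are at most $12^\ell\ell^{Ch}$ diagrams.

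Multiply these counts by Eqs.~\eqref{eq:weights} and~\eqref{eq:labels}. Both parts follow, because for $\ell\le d^c$ with $c$ small enough,
\[
\sum_{\xi,\sigma\ge0}\ell^{C(1+\xi+\sigma)}d^{-(\xi+\sigma)/100}\le4\ell^C .\qedhere
\]
\end{proof}

\section{Protocols with mutually unbiased bases}\label{app:mub}

\subsection{Results and remarks}

\begin{theorem}[Fisher spectrum of unbiased bases]\label{thm:mub}
Fix $L\ge3$. Let $\calM$ be the uniform mixture of any $L$ MUBs of $\mathbb C^d$, and let $\psi$ be Haar random.
\begin{itemize}
\item[(i)] With probability at least $1-e^{-d^c}$, we have $\norm S\le\varrho+d^{-c}$, and hence $\kappa(\calM,\psi)\le\kappa_L+Cd^{-c}$.
\item[(ii)] As $d\to\infty$, the empirical eigenvalue distribution of $S$ converges weakly in probability to $\mu_L$.
\item[(iii)] In probability, $\kappa(\calM,\psi)\to\kappa_L$. For the full pure-state model, also
\begin{equation}
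\frac{\Tr(JI^{-1})}{4(d-1)}\to\frac{L-1}{L-2}.
\end{equation}
\end{itemize}
\end{theorem}

The all-$X$, all-$Y$ and all-$Z$ bases are mutually unbiased, and $\kappa_3=18+12\sqrt2$. This gives Theorem~\ref{thm:1}. The block protocols are the case $L=2^b+1$, with $b$ dividing $n$.

\subsection{Performance guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:mub}]
We have $\Tr S^{2k}=\sum_\gamma\mathsf p_{2k}(\gamma)\Tr_{\psi^\perp}K_\gamma$. Every $\gamma\ne e$ of even length has a reduced expression $\gamma_0w\gamma_0^{-1}$, where $w$ is cyclically reduced of even length $\ell\ge2$. The traces of $K_\gamma$ and $K_w$ are equal or complex conjugate, according to the parity of $|\gamma_0|$.

Given $w$, there are at most $q^j$ choices of $\gamma_0$ of length $j$. By Eq.~\eqref{eq:heat}, each has $\mathsf p_{2k}(\gamma)\le\varrho^{2k}q^{-j-\ell/2}$. Lemma~\ref{lem:cycle}(a) now gives, for $2k\le d^{c_1}$ with a constant $c_1>0$,
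\begin{equation}\label{eq:moments}
\big|\E\Tr S^{2k}-(d-1)\mathsf p_{2k}(e)\big|\le\varrho^{2k}\sum_{j\le k}\sum_{\ell\le2k}\ell^C\le(2k)^{C+2}\varrho^{2k}.
\end{equation}
Thus $\E\norm S^{2k}\le d^C\varrho^{2k}$. Take the largest allowed $k$. Markov's inequality gives
\[
\Pr\big[\norm S>\varrho+d^{-c_1/2}\big]\le d^C(1+d^{-c_1/2})^{-2k}\le e^{-d^{c_1/3}} .
\]
With Eq.~\eqref{eq:kappa}, this proves (i).

For (ii), the odd moments vanish by symmetry. Equation~\eqref{eq:moments} at fixed $k$ shows that the expected empirical distribution converges to $\mu_L$. It remains to prove concentration.

For $y\in\mathbb C^\Omega$, define the real-symmetric operator $S[y]\delta=\frac1L\sum_xy_x\bar\delta_x\ket x$ on all of $\mathbb C^d$. At $y_x=s(g_x)$ its spectrum is that of $S$ together with $\pm1$. Let $\Phi(y)$ be the average of a fixed $1$-Lipschitz function over its $2d$ eigenvalues. The Hoffman--Wielandt inequality gives
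\[
|\Phi(y)-\Phi(y')|\le\norm{y-y'}_2/\sqrt{Ld}.
\]
Replace $s(z)$ by $s(z)\min(1,|z|/\eta)$. This changes $\Phi$ by at most $\eta$ in $L^2$, since $\Pr[|z|<\eta]\le\eta^2$. The modified $\Phi$ is a $C/(\eta\sqrt d)$-Lipschitz function of $g$. By the Gaussian Poincar\'e inequality, its variance is at most $C/(\eta^2d)$. Taking $\eta=d^{-1/4}$ proves (ii).

The support of $\mu_L$ is $[-\varrho,\varrho]$, so (i) and (ii) imply $\norm S\to\varrho$. They also allow us to integrate $(1+\lambda)^{-1}$, because $\varrho<1$. By Eq.~\eqref{eq:forms},
\[
\frac{\Tr(JI^{-1})}{4(d-1)}\to\int\frac{d\mu_L}{1+\lambda}=\sum_k\mathsf p_{2k}(e)=\frac q{q-1}.\qedhere
\]
\end{proof}

\section{Two settings}\label{app:two}

\subsection{Results and remarks}

\begin{theorem}[Two fixed bases fail at typical states]\label{thm:two}
Let $\calM$ be any mixture of two orthonormal bases of $\mathbb C^d$, fixed independently of the Haar-random state $\psi$. With probability at least $1-Cd^{-1/80}$, we have $\kappa(\calM,\psi)\ge cd^{1/40}$. The constants are universal.
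\end{theorem}

The bases are arbitrary, so Lemma~\ref{lem:cycle} does not apply. Instead we use spectral averaging, an idea from the theory of disordered systems~\cite{wegner}. The phases of very small amplitudes in one basis can be resampled with almost no effect on the other basis.

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $\epsilon=d^{-1/40}$. Whatever the mixing probabilities, the CFI along $\delta$ is at most $4(\delta,(P_1+P_2)\delta)$. It suffices to find a unit $\delta\in\psi^\perp$ for which this is $O(\epsilon)$. Below, $x\in\Omega_1$ and $y\in\Omega_2$.

\textbf{A nearly shared basis vector}.---
Suppose $|G_{xy}|^2>1-\epsilon^2$ for some $x,y$. Rephase $\ket y$ so that $\norm{\ket x-\ket y}^2\le2\epsilon^2$. Except with probability $O(\epsilon^{1/2})$,
\[
|g_x|\ge\epsilon^{1/4},\qquad|g_x-g_y|\le\epsilon^{3/4},\qquad|\psi_x|^2\le\tfrac12 .
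\]
Then $|\omega_x-\omega_y|\le2\epsilon^{1/2}$. The vector $\delta=i\omega_x\ket x-i|\psi_x|\psi$ is orthogonal to $\psi$, has squared norm at least $1/2$, and satisfies $P_1\delta=0$. Since $P_2$ annihilates $i\psi$ and $i\omega_y\ket y$, we get $\norm{P_2\delta}^2=O(\epsilon)$. This settles the first case.

\textbf{Choosing small amplitudes}.---
Now suppose all $|G_{xy}|^2\le1-\epsilon^2$. We claim that there is a deterministic set $A_0\subset\Omega_1$ of size $\lfloor\epsilon^{-16}\rfloor$ such that
\begin{equation}\label{eq:variance}
\sum_{x\notin A_0}|G_{xy}|^2\ge\epsilon^2/2\qquad\text{for every }y .
\end{equation}
For each $y$, the weights $|G_{xy}|^2$ can be split into two classes, each of total weight at least $\epsilon^2$. For the first class, take a single weight of at least $\epsilon^2$ if there is one. Otherwise add weights until their sum first reaches $\epsilon^2$.

Select each $x$ independently with probability $p=2\epsilon^{24}$. Equation~\eqref{eq:variance} can fail at $y$ only if more than half the weight of both classes is selected. By Markov's inequality and independence, this has probability at most $4p^2$. Since $4p^2d\to0$ and $pd=2\epsilon^{-16}$, some selection is large enough and works for every $y$. Take $A_0$ to be a subset of it.

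Let
\[
A=\{x\in A_0:|g_x|^2\le\epsilon^{12}\},\qquad h=\sum_{x\in A}g_x\ket x .
\]
Except with probability $O(\epsilon^4)$, we have $\epsilon^{-4}/2\le|A|\le2\epsilon^{-4}$, and so $\norm h^2\le2\epsilon^8$. Conditional on $(g_x)_{x\in A_0}$, each $g_y$ is a complex Gaussian of variance at least $\epsilon^2/2$. The conditional probability that $|h_y|\ge\epsilon|g_y|$ for some $y$ is therefore at most
\[
\sum_y2|h_y|^2/\epsilon^4\le4\epsilon^4 .
\]
Let $K_2'$ be the reflection for the second basis built from $g-h$. Outside these exceptional events, $\norm{K_2-K_2'}\le4\epsilon$.

\textbf{Averaging their phases}.---
Condition on $A$ and $g-h$, with $|A|\ge\epsilon^{-4}/2$. Then $K_2'$ is fixed, and the phases $s(g_x)$ for $x\in A$ are independent and uniform. In the first basis, the unitary $U=K_1K_2'$ is $\mathrm{diag}(s(g_x))$ times a fixed unitary.

For $x\in A$ and $j\ge1$, the entry $\bra xU^j\ket x$ is a polynomial in $s(g_x)$ without constant term. Its mean is zero. The expected spectral measure of $U$ at $\ket x$ is thus uniform on the circle.

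Let $\mathcal N$ count the eigenvalues of $U$ within distance $\epsilon$ of $1$. Summing over $x\in A$ gives $\E\mathcal N\ge|A|\epsilon/\pi$. The same number $\mathcal N$ counts the singular values of $U-\id$ that are at most $\epsilon$. Changing one phase is a rank-one perturbation, so it changes $\mathcal N$ by at most one. The Efron--Stein inequality gives $\mathrm{Var}\,\mathcal N\le|A|$, and Chebyshev's inequality gives $\Pr[\mathcal N<2]=O(\epsilon^2)$.

Outside the union of all the exceptional events, the span of these eigenvectors contains a unit $\delta\in\psi^\perp$, and $\norm{(K_1-K_2)\delta}\le5\epsilon$. The parallelogram law shows that $S=(K_1+K_2)/2$ has $\norm S^2\ge1-25\epsilon^2/4$ on $\psi^\perp$. Its spectrum is symmetric, so $P_1+P_2=\id+S$ has an eigenvalue at most $25\epsilon^2/4$ there.
\end{proof}

\section{Robustness}\label{app:robust}

\subsection{Results and remarks}

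Again let $\calM$ be the uniform mixture of $L\ge3$ MUBs.

\begin{theorem}[Rare outcomes can be discarded]\label{thm:robust}
There is $\tau\in(0,1)$, depending only on $L$, such that a Haar-random state satisfies
\begin{equation}\label{eq:robust}
\sum_{x:\,d|\psi_x|^2\ge\tau}\big(\re\bar\omega_x\delta_x\big)^2\ge c\norm\delta^2\qquad\text{for all }\delta\in\psi^\perp
\end{equation}
with probability at least $1-e^{-d^c}$.
\end{theorem}

\begin{corollary}\label{cor:robust}
The following hold for suitable constants $c,C$.
\begin{itemize}
\item[(i)] Suppose Eq.~\eqref{eq:robust} holds and $\eta\in(0,1]$ is known. Then the noisy family $\eta\ket{\psi(\theta)}\bra{\psi(\theta)}+(1-\eta)\id/d$ has CFI at least $c\eta^2J$, where $J$ is the noiseless QFI.
\item[(ii)] Let $\mathcal S$ be a fixed set of unit vectors with a $1/d$-net of size at most $e^{d^c}$, and let $U$ be a Haar-random unitary. With probability at least $1-e^{-d^c}$, we have $\kappa(\calM,U\phi)\le C$ for all $\phi\in\mathcal S$ simultaneously.
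\item[(iii)] For some $t=O(\log^2d)$, consider any ensemble for which $\E(\ket\psi\bra\psi)^{\otimes t}$ is within $d^{-Ct}$ of its Haar value in trace norm. It satisfies $\kappa(\calM,\psi)\le C$ with probability at least $1-2d^{-1/2}$.
\end{itemize}
\end{corollary}

Local random circuits of size $\mathrm{poly}(n,t,\log(1/\varepsilon))$ are $\varepsilon$-approximate $t$-designs~\cite{bhh}. So (iii) applies to random circuits of polynomial size.

\subsection{Performance guarantee}

Call $x$ \emph{rare} if $|g_x|^2<2\tau$. This has probability $p=1-e^{-2\tau}$, and we assume $p\le1/2$. Let $B_a$ project onto the span of the rare vectors in $\Omega_a$.

\begin{lemma}\label{lem:rare}
Fix $\tau$, letters $a,b$, and a possibly empty word $w$ such that $awb$ is reduced. For large $d$, we have $\norm{B_aK_wB_b}^2\le C_wp$ with probability at least $1-e^{-d^c}$. The constant $C_w$ does not depend on $\tau$.
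\end{lemma}

\begin{proof}
The operator $B'=K_wB_bK_w^{-1}$ is a complex-linear orthogonal projector. Put $Z=(B_a-p)(B'-p)$. Then $\E\Tr Z^j$ has the form in Lemma~\ref{lem:cycle}(b), for the word $(awbw^{-1})^j$. At $2j$ positions the function is $\mathbf 1_{|z|^2<2\tau}-p$, with $\nu_t=\sqrt p$. At the others it is $s$ or $\bar s$, with $\nu_t=1$. For the largest even $j$ allowed by that lemma, $|\E\Tr Z^j|\le(C_wp)^j$.

By Jordan's lemma, the two projectors split into blocks of dimension one or two. On a two-dimensional block where $B_aB'B_a$ has top eigenvalue $\lambda$, the matrix $Z$ has trace $\lambda-2p(1-p)$ and determinant $p^2(1-p)^2$. Its eigenvalues are therefore real or of modulus at most $p$. If $\lambda>4p$, one of them is real and at least $\lambda/4$. On a one-dimensional block $Z$ is real, and it equals $(1-p)^2\ge1/4$ when $\lambda=1$. Since $j$ is even,
\[
\big(\norm{B_aK_wB_b}^2/4\big)^j\le\Tr Z^j+(d+1)p^j .
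\]
Take expectations and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $T=(T_a)_a:\mathbb C^d\to\mathbb R^\Omega$. Let $\Pi$ project onto its range, and let $E$ project onto the rare coordinates. We show that $\norm{E\Pi E}\le3/4$.

Put $X=T^*T=\frac12\sum_a(\id+K_a)$. On the event of Theorem~\ref{thm:mub}(i), its nonzero spectrum lies in $[\lambda_0,L]$, where $\lambda_0=L(1-\varrho)/4$. Fix a real polynomial $\varphi$ with $|\lambda\varphi(\lambda)-1|\le1/40$ on this interval. Then
\[
\norm{\Pi-T\varphi(X)T^*}\le1/40 .
\]

Expand $\varphi\big(\frac12\sum_a(e+a)\big)=\sum_\gamma c_\gamma\gamma$ in the group algebra. This is a finite sum, independent of $d$ and $\tau$. The $(a,b)$ block of $ET\varphi(X)T^*E$ is
\[
\sum_\gamma c_\gamma\,T_aB_aK_\gamma B_bT_b^* .
\]
Since $K_a$ commutes with $B_a$ and $T_aK_a=T_a$, we may remove a leading $a$ and then a trailing $b$ from $\gamma$. Lemma~\ref{lem:rare} bounds the resulting term by $C_\gamma\sqrt p$, unless $a=b$ and $\gamma\in\{e,a\}$.

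The exceptional terms add up to $(c_e+c_1)E$, since all the $c_a$ are equal by symmetry. Multiplying the expansion by $\frac12\sum_a(e+a)$ and taking the coefficient of $e$ gives $\frac L2(c_e+c_1)$. By Kesten's theorem, this coefficient is an average of $\lambda\varphi(\lambda)$ over points of $[\lambda_0,L]$. It is therefore within $1/40$ of $1$. For $\tau$ small enough,
\[
\norm{E\Pi E}\le\frac2L\cdot\frac{41}{40}+\frac1{40}+C\sqrt p\le\frac34 .
\]
It follows that $\norm{(\id-E)T\delta}^2\ge\norm{T\delta}^2/4\ge\lambda_0\norm\delta^2/4$ for $\delta\in\psi^\perp$. Finally, $\norm g^2\le2d$ except with probability $e^{-cd}$. On that event every outcome that is not rare has $d|\psi_x|^2\ge\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Write $\zeta_x=d|\psi_x|^2$.

(i) The noise multiplies the CFI term of outcome $x$ by $\eta^2\zeta_x/(\eta\zeta_x+1-\eta)$. For $\zeta_x\ge\tau$ this is at least $\eta^2\tau$.

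(ii) Suppose $\psi$ satisfies Eq.~\eqref{eq:robust} and $\norm{\psi'-\psi}\le1/d$. The retained amplitudes stay nonzero, and their phases change by $O(d^{-1/2})$. A unit vector orthogonal to $\psi'$ is within $1/d$ of $\psi^\perp$. Hence $\kappa(\calM,\psi')\le C$. Apply a union bound over the net, after decreasing $c$.

(iii) We replace Eq.~\eqref{eq:robust} by a polynomial condition. Let $k=\lceil C_1\log d\rceil$, $R=C_2k^2$ and $D=\lceil\sqrt{2R/\tau}\rceil$, with $C_1,C_2$ large. Define a polynomial $\chi$ of degree $D-1$ by
\[
\chi(R\sin^2\vartheta)=1-\Big(\frac{\sin D\vartheta}{D\sin\vartheta}\Big)^2 .
\]
It vanishes at $0$, lies in $[0,1]$ on $[0,R]$, and is at least $1/2$ on $[\tau,R]$. Chebyshev's growth bound gives $|\chi(\zeta)|\le(4\zeta/R)^D$ for $\zeta>R$.

Define a real-symmetric operator $F$ on $\mathbb C^d$, and a nonnegative number $\Xi$, by
\[
(\delta,F\delta)=\frac1L\sum_x\chi(\zeta_x)(\re\bar\omega_x\delta_x)^2+|\langle\psi|\delta\rangle|^2,\qquad
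\Xi=\Tr_{\mathbb R}(\id-F/2)^{2k}+\sum_x(\zeta_x/R)^{2k}.
\]
Let $\zeta_*=\max_x\zeta_x$. If $\zeta_*\le R$, then $0\preceq F\preceq2\id$ and $\kappa\le1/\lambda_{\min}(F)$. If Eq.~\eqref{eq:robust} also holds, then $F\succeq c\,\id$. Indeed, the first term of $F$ is positive semidefinite, has norm at most one, and is bounded below on $\psi^\perp$, while the second controls the component along $\psi$.

If $\zeta_*>R$, then $\norm{\id-F/2}^{2k}\le(4\zeta_*/R)^{2kD}\le e^{\zeta_*/4}$, once $C_2$ is large enough that $R\ge32kD$. Under the Haar measure, $\Pr[\zeta_*>\zeta]\le Ld\,e^{-\zeta/2}$ and $\E\zeta_x^{2k}\le(2k)!$. Therefore
\[
\E_{\rm Haar}\Xi\le2d\Big[(1-c/2)^{2k}+e^{-d^c}+2Ld\,e^{-R/4}\Big]+Ld\,(2k/R)^{2k}\le1/d .
\]

Because $\chi(0)=0$, the entries of $F$ are polynomials of degree at most $2D$ in $\psi$ and $\bar\psi$. The polynomial $\Xi$ is invariant under a global phase. With $t=2kD$, the absolute values of its coefficients sum to at most $d^{Ct}$. Padding with factors $\norm\psi^2=1$, we can write $\Xi=\Tr[O(\ket\psi\bra\psi)^{\otimes t}]$ with $\norm O\le d^{Ct}$.

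An ensemble as in (iii), with a larger constant in its accuracy, thus has $\E\Xi\le2/d$. With probability at least $1-2d^{-1/2}$ it has $\Xi\le d^{-1/2}$. This forces $\zeta_*\le R$ and $\lambda_{\min}(F)\ge2(1-d^{-1/(4k)})\ge c$.
\end{proof}

\end{document}
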